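# Optimal approximation of balanced curricula with a fixed number of periods, under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balanced Academic Curriculum Problem (BACP) asks for an assignment of courses to $T$ periods that respects prerequisites and evens out the loads. It is the motivating application of the SPREAD constraint. For every fixed $T$ and every efficiently computable Lipschitz measure of balance, including the variance, we give a polynomial-time approximation algorithm. Under the Small-Set Expansion Hypothesis (SSEH), its guarantee is optimal up to an arbitrarily small error, even for unit credits. For the maximum load the optimal ratio lies between $\lfloor\sqrt T\rfloor$ and $\sqrt T$. When a perfectly balanced schedule exists, the best ratio $\sigma/\mu$ that can be guaranteed is of order $T^{1/4}$.

## 1 Introduction

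A curriculum should spread its work evenly over the available periods. BACP [1] formalizes this requirement for courses with credits and prerequisites. We consider this core problem, without side bounds on the contents of a period. It contains the problems of minimizing the number of machines needed to meet a deadline [4] and of minimizing the sum of the squared loads [5], both for unit-time jobs.

The constraint $SPREAD(X,\mu,\sigma)$ of Pesant and Régin [2] ties the loads $X$ to their mean and standard deviation. Schaus, Deville, Dupont and Régin [3] give propagators for $X$, $\mu$ and $\sigma$ that reason on the bounds of the loads. The prerequisites are invisible to these propagators. We ask how much balance an efficient algorithm can obtain, or rule out, when it sees the whole problem.

Curricula have few periods and many courses, so we fix $T$. Exact optimization is NP-hard already for $T=3$ [6]. For the makespan objective, Graham's factor 2 [7] is optimal under a variant of the Unique Games Conjecture [8, 9]. We know of no earlier matching bounds for balancing the loads.

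Section 2 defines a gap between two kinds of schedules on a small ordered set. Section 3 gives an algorithm that loses no more than this gap, up to an arbitrarily small error. Section 4 estimates the gap. It is exactly $\sqrt T$ for the maximum load when $T$ is a square, and $\Theta(\sqrt T)$ for the sum of squares.

Sections 5 and 6 show that, under SSEH, doing better than the gap is NP-hard. For instance, with nine periods and unit credits it is hard to distinguish $\sigma=0$ from $\sigma\ge0.99\mu$. Turning a relaxation gap into a hardness result follows the pattern of [10, 11, 12].

The main difficulty is that prerequisites must hold without exception along chains of any length. Two-layer constructions are known [8, 13], but their exceptional vertices prevent them from being stacked. Bazzi and Norouzi-Fard [14] therefore stated a many-layer version as a separate hypothesis. Section 5 derives such a structure from SSEH, for every finite order.

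## 2 Background

We first define curricula and measures of balance. We then introduce the gap and recall the complexity hypothesis. We write $[T]=\{1,\dots,T\}$ and $\Delta_T$ for the set of probability vectors on $[T]$.

**Definition 1 (Curriculum).** A curriculum is a directed acyclic graph of courses with rational credits $w_v\ge0$, scaled so that $\sum_vw_v=1$. A *schedule* gives each course a period $x_v\in[T]$, with $x_u<x_v$ for every arc $u\to v$. Its *load* $\ell\in\Delta_T$ is given by $\ell_t=\sum_{v:x_v=t}w_v$.

We only consider curricula that have a schedule. *Unit credits* means that all credits are equal.

A *measure* is a function $\Phi:\Delta_T\to\mathbb R$ that is computable in polynomial time and Lipschitz for the maximum norm. We denote its Lipschitz constant by $\Lambda$ and its minimum over all schedules by $opt_\Phi$. The main examples are
$$peak(\ell)=T\max_t\ell_t,\qquad sq(\ell)=T\sum_t\ell_t^2,\qquad var(\ell)=sq(\ell)-1=\frac{\sigma^2}{\mu^2}.$$

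**Definition 2 (Template).** A *type* is a vector $\tau\in U_m=[T]^m$. We write $\tau'\prec\tau$ if $\tau'_j<\tau_j$ for all $j$. A *template* is a probability vector $\omega$ on $U_m$, for some $m\ge1$. Its *fractional load* is
$$\bar\ell_t(\omega)=\sum_\tau\omega_\tau\frac{|\{j:\tau_j=t\}|}{m}.$$
An *interval system* gives every $\tau\in U_m$ a nonempty interval $I_\tau\subseteq[T]$, with $\max I_{\tau'}<\min I_\tau$ whenever $\tau'\prec\tau$. An *interval load* of $\omega$ is obtained by choosing an interval system and dividing each $\omega_\tau$ arbitrarily among the periods of $I_\tau$.

Types of weight zero also receive intervals. The constant types form a chain of length $T$, so $I_{(t,\dots,t)}=\{t\}$. Comparison with this chain gives
$$I_\tau\subseteq[\min\tau,\max\tau].\tag{1}$$

**Definition 3 (Gap).** Let $int_\Phi(\omega)$ be the minimum of $\Phi$ over the interval loads of $\omega$. For $b\ge\min\Phi$, let
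$$g_\Phi(b)=\sup\{int_\Phi(\omega):\Phi(\bar\ell(\omega))\le b\}.$$
For a positive measure, let $\alpha_\Phi=\sup_\omega int_\Phi(\omega)/\Phi(\bar\ell(\omega))$. Both suprema range over all $m$.

*Example 1 (Four periods).* Let $T=4$, and put weight $1/2$ on each of $(1,2)$ and $(3,4)$. The fractional load is uniform. The chain $(1,2)\prec(2,3)\prec(3,4)$ needs three disjoint intervals, so one weighted type gets a single period. A best interval load is $(\frac14,\frac14,0,\frac12)$, with $peak=2$ and $var=1/2$.

Let $H=(V,E)$ be a regular graph. For $S\subseteq V$, let $\mathrm{vol}(S)=|S|/|V|$. Let $\phi(S)$ be the probability that a random neighbour of a random vertex of $S$ lies outside $S$.

**Hypothesis 1 (SSEH [15]).** For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.

- *Yes:* some set $S$ of volume $\delta$ has $\phi(S)\le\eta$.
- *No:* every set $S$ of volume $\delta$ has $\phi(S)\ge1-\eta$.

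Here $\delta|V|$ is an integer, which we may take to be at least 2. We may also assume $\delta\le2\eta$, because a random set of volume $\delta$ has $\mathbb E[1-\phi(S)]\ge\delta/2$. We call a problem *SSE-hard* if Hypothesis 1 implies that it is NP-hard.

## 3 From a fractional schedule to a schedule

The algorithm has three steps:

- solve a linear relaxation;
- describe each course by $m$ quantiles of its fractional position, which form its type;
- search exhaustively for the best interval system on the types.

We use the classical time-indexed relaxation (see [16]). The variable $y_{v,t}$ is the fraction of course $v$ placed in periods $1,\dots,t$. For a target vector $p$, the constraints are
$$
\begin{aligned}
&0=y_{v,0}\le y_{v,1}\le\dots\le y_{v,T}=1,\\
&y_{v,t}\le y_{u,t-1}&&\text{for }u\to v,\ t\in[T],\\
&\Big|\sum_vw_v(y_{v,t}-y_{v,t-1})-p_t\Big|\le1/m&&\text{for }t\in[T].
\end{aligned}\tag{2}
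$$
The type of $v$ is defined by $\tau(v)_j=\min\{t:y_{v,t}\ge j/m\}$. A course is *large* if its credit exceeds $\gamma=1/(mT^m)$.

```
Algorithm 1: Balance
Data: a curriculum; an integer m
Result: a schedule

for each placement of the large courses and each p in {0,1/m,...,1}^T do
    if (2) has a solution y that agrees with this placement then
        list the courses of each type in any order
        for each interval system, and each way of cutting every list
            into consecutive, possibly empty segments, one for each
            period of its interval do
                record the resulting schedule
return the recorded schedule with the smallest value of Φ
```

**Theorem 1 (Approximation).** *Fix $T$, a measure $\Phi$ and $\varepsilon>0$. For a suitable constant $m$, Algorithm 1 runs in polynomial time and returns a schedule of value at most $g_\Phi(opt_\Phi+\varepsilon)+\varepsilon$.*

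*Proof.* There are at most $1/\gamma$ large courses. With $n$ courses, each interval system allows at most $(n+1)^{T^{m+1}}$ ways of cutting the lists. The running time is therefore polynomial. By (2), an arc $u\to v$ implies $\tau(u)\prec\tau(v)$, so every recorded schedule is valid.

Let $\ell^*$ be the load of an optimal schedule. Consider the iteration in which the large courses are placed as in that schedule and $\|p-\ell^*\|_\infty\le1/m$. System (2) is then feasible. Let $\omega_\tau$ be the total credit of type $\tau$. Exactly $\lfloor my_{v,t}\rfloor$ entries of $\tau(v)$ are at most $t$, so
$$\|\bar\ell(\omega)-\ell^*\|_\infty\le3/m.$$

Take an interval load of value $int_\Phi(\omega)$. Large courses have constant types, whose lists are not cut. Every other list can be cut so that each segment has its prescribed weight up to an error $\gamma$. The resulting load differs from the interval load by at most $T^m\gamma=1/m$ in each period. Its value is at most $g_\Phi(opt_\Phi+3\Lambda/m)+\Lambda/m$. It suffices to take $m\ge3\Lambda/\varepsilon$. □

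## 4 Study of the gap

We now estimate the gap for the usual measures. The upper bounds come from a list schedule, analysed in the manner of Graham [7]. The lower bounds extend Example 1.

**Theorem 2 (Size of the gap).** *Let $q=\lfloor\sqrt T\rfloor$ and $\nu_T=q^2(q-1)/(2T)$. Then*
$$q\le\alpha_{peak}\le\sqrt T,\qquad 1+\nu_T\le\alpha_{sq}\le2\sqrt T,\qquad \nu_T\le g_{var}(0)\le\sqrt T-1.$$

Note that $\nu_T=(\frac12-o(1))\sqrt T$. When $T$ is a square, $\nu_T=(\sqrt T-1)/2$.

*Proof.* *Upper bounds.* Fix a template with fractional load $\bar\ell$, and let $C=1/\sqrt T$. We fill the periods in order. An unfinished type is *available* if all its predecessors were finished in earlier periods.

In period $t$, first finish all the remaining types with $\max\tau=t$. We call these types *forced*; they are available by induction on $t$. Then add weight from other available types, until the load is at least $C$ or all available types are finished. Let $I_\tau$ run from the first period in which $\tau$ is available to the period in which it is finished. This defines an interval load $\ell$.

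Call a period *full* if its load is at least $C$. A period that is not full finishes every available type. By induction, after $j$ periods that are not full, all types with $\min\tau\le j$ are finished.

Suppose that $\ell_t>C$, and let $f$ be the number of full periods before $t$. The total weight is 1, so $f+1<\sqrt T$. All the weight in period $t$ belongs to forced types. By the previous paragraph, these types have all their entries in $[t-f,t]$. Let $b_{t,s}$ be their contribution to $\bar\ell_s$. Then
$$\ell_t\le\sum_{s=t-f}^tb_{t,s}\le\sqrt T\max_s\bar\ell_s,\qquad \ell_t^2\le\sqrt T\sum_sb_{t,s}^2.$$
Since $\sum_tb_{t,s}\le\bar\ell_s$, these periods contribute at most $\sqrt T\sum_s\bar\ell_s^2$ to $\sum_t\ell_t^2$.

The other periods have load at most $C\le\sqrt T\max_s\bar\ell_s$. They contribute at most $C\le\sqrt T\sum_s\bar\ell_s^2$ to the sum of squares. This proves the first two upper bounds. The third follows from the first, because $sq\le peak$.

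*Lower bounds.* Let $m=q$, and consider the chain of types
$$(p,p+1,\dots,p+q-1),\qquad 1\le p\le q^2-q+1.$$
Give weight $q/T$ to the $q$ types with $p=1,q+1,\dots,q^2-q+1$. Give weight $1/T$ to each constant type $(t,\dots,t)$ with $t>q^2$. The fractional load is uniform.

By (1), the intervals of the chain are disjoint subsets of $[q^2]$. The sizes $n_1,\dots,n_q$ of the intervals of its weighted types therefore satisfy $\sum_i(n_i-1)\le q-1$. Some $n_i$ equals 1, so $peak\ge q$.

For every positive integer $n$ we have $1/n\ge1-(n-1)/2$. Hence $\sum_i1/n_i\ge(q+1)/2$, and
$$sq\ge\frac{q^2(q+1)/2+T-q^2}{T}=1+\nu_T.\qquad□$$

## 5 Reduction from small-set expansion

We replace each type by a large population of courses. In the Yes case, the populations split almost entirely into $m$ classes that can be scheduled independently. In the No case, any two sizeable subsets of comparable types are joined by an arc.

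**Theorem 3 (Reduction).** *Fix a finite strict order $(\mathcal U,\prec)$ whose chains have at most $T$ elements, an integer $m\ge1$, and a rational $\varepsilon\in(0,1)$. There is $\eta>0$ such that the following holds for every fixed $\delta\le2\eta$. From $H$ one can construct in polynomial time finite probability spaces $\Omega_\tau$ for $\tau\in\mathcal U$, and arcs from $\Omega_{\tau'}$ to $\Omega_\tau$ for $\tau'\prec\tau$, with two properties.*

1. *In the Yes case, some elements can be given a class in $[m]$ so that every arc entering an element of class $j$ comes from an element of class $j$. Each class has probability at least $1/m-3\varepsilon$ in every $\Omega_\tau$.*
2. *In the No case, let $\tau'\prec\tau$. If $A\subseteq\Omega_{\tau'}$ and $B\subseteq\Omega_\tau$ both have probability greater than $2\varepsilon$, then there is an arc from $A$ to $B$.*

Take $\mathcal U$ to be a chain, and put the unclassified elements in class $m$. No arc then leads to a lower class. This is, in weighted form, the layered structure hypothesized in [14].

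Several ingredients come from earlier work. Tuples of vertices with fresh coordinates are due to Raghavendra and Steurer [15]. Blank coordinates and the variance estimate in Step 1 below are due to Raghavendra, Steurer and Tulsiani [17]. Open coordinates come from the test of Bansal and Khot [8], which Manurangsi [13] combined with [17] for two layers.

Here the open coordinates accumulate from one level to the next, so the exceptions that they cause do not spread. The remaining errors can be made much smaller than the inverse of the in-degree.

### 5.1 Words and parameters

A *symbol* is a *label* in $[m]$, the *blank* symbol $\bot$, or the *open* symbol $\star$. A symbol of level 1 is blank with probability $1-\theta$, and is otherwise a uniform label. A symbol of level $k\le T$ is a symbol of level 1 that is replaced by $\star$ with probability $1-(1-\beta)^{k-1}$. It is open with probability at most $T\beta$. It is non-blank with probability between $\theta$ and $\theta+T\beta$.

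A *slot* of level $k$ consists of a uniform vertex of $H$ and an independent symbol of level $k$. A *word* is a sequence of $R$ independent slots of the same level.

To *move* a slot, keep its symbol and replace its vertex. The new vertex is a uniform vertex if the symbol is blank, and a random neighbour otherwise. Moving preserves the distribution of a slot.

For levels $i<k$, we use the following experiment.

1. Draw a word $Y$ of level $i$.
2. Put each position in a set $O$, independently with probability $1-(1-\beta)^{k-i}\ge\beta$. Obtain $X$ from $Y$ by replacing the symbols in $O$ with $\star$.
3. Obtain $Y'$ from $Y$ by moving its first $N=R-r$ slots, replacing its last $r$ slots with fresh slots of level $i$, and permuting all positions uniformly.

Thus $X$ has level $k$ and $Y'$ has level $i$.

We choose rational parameters in the following order.

- Let $\theta=\varepsilon^3/48$, and choose an integer $K\ge1$ with $e^{-\theta K}\le\varepsilon$.
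- Choose $\beta>0$ with $T\beta\le\theta$ and $2KT\beta\le\varepsilon$. Let $p_0$ be the smallest nonzero probability of a symbol at any level.
- Choose $c\in(0,1/3)$ with $e^{8/\beta}\big(1+\ln\frac2\varepsilon\big)\le\frac\varepsilon6\ln\frac1{3c}$.
- Choose an integer $d$ with $(1-c)^d\le\varepsilon$.
- Let $D=(1+d|\mathcal U|)^T$, $\xi=\varepsilon/(8D)$ and $\kappa=64/(c^2p_0\xi)$.
- Choose $\eta>0$ with
$$\eta\le\min\Big\{\frac{\xi}{2K},\ \frac{\beta\varepsilon}{96},\ \frac{c^2}{256K(m+2)\kappa^2}\Big\}.$$
- Given $\delta\le2\eta$, let $R=\lceil K/\delta\rceil$ and $r=\lceil\xi/\delta\rceil$.

Then $R\delta\le2K$, $r\delta\le2\xi$ and $N\ge1/(4\eta)$. The essential point is that $d$ is chosen before $\xi$ and $\eta$.

### 5.2 The Yes case

Let $S$ have volume $\delta$ and $\phi(S)\le\eta$. A word is *tagged* if none of its open slots has its vertex in $S$, and at least one labelled slot does. Its *tag* is the sum modulo $m$ of the labels whose vertices lie in $S$, regarded as an element of $[m]$.

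**Lemma 1.** *A word of any level is tagged with probability at least $1-2\varepsilon$, and its tag is then uniform. In the experiment, the probability that $X$ is tagged and $Y'$ fails to have the same tag is at most $\varepsilon/D$.*

*Proof.* Some open slot has its vertex in $S$ with probability at most $R\delta T\beta\le\varepsilon$. No non-blank slot has its vertex in $S$ with probability at most $(1-\theta\delta)^R\le\varepsilon$. Outside these events the word is tagged. The tag is uniform because the labels are independent and uniform.

If $X$ is tagged, no position of $O$ has its vertex in $S$. Hence $Y$ has the same tag. So does $Y'$, unless one of two events occurs:

- a non-blank slot moves across the boundary of $S$, which has probability at most $2R\delta\eta\le4K\eta$;
- a discarded or fresh slot has its vertex in $S$, which has probability at most $2r\delta\le4\xi$.

The sum is at most $6\xi\le\varepsilon/D$. □

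### 5.3 The No case

We first note that a move rarely joins two small sets.

**Lemma 2.** *In the No case, fix a symbol and let $v'$ be the result of moving a uniform vertex $v$. If $U,W\subseteq V$ have volume at most $\kappa\delta$, then $\Pr[v\in U,\ v'\in W]\le8\kappa^2\eta\delta$.*

*Proof.* For the blank symbol the probability is at most $\kappa^2\delta^2\le2\kappa^2\eta\delta$.

For another symbol, take a superset of $U\cup W$ with volume between $\delta$ and $2\kappa\delta$. Let $Z$ be a uniformly random subset of it with volume $\delta$. Since $\delta|V|\ge2$, any two given vertices of the superset both belong to $Z$ with probability at least $1/(8\kappa^2)$. For every $Z$ we have $\Pr[v,v'\in Z]\le\eta\delta$. Averaging over $Z$ gives the result. □

The next lemma is the core of the reduction. It is an analogue of the "It Ain't Over Till It's Over" theorem [18]. As in the proof of that theorem by Eldan, Wigderson and Wu [19], we control a martingale through a first-order variance bound. Small-set expansion replaces the assumption of small influences.

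**Lemma 3.** *In the No case, let $f$ map words of level $i$ to $[0,1]$, with $\mathbb Ef\ge\varepsilon$. Then*
$$\Pr\big[\mathbb E[f(Y')\mid X]<c\big]\le\varepsilon.$$

*Proof.* The positions of $Y'$ are permuted uniformly, so we may assume that $f$ is symmetric and omit the permutation. Let $F=c+(1-c)f(Y')$, which takes values in $[c,1]$.

Reveal all the vertices of $Y$. Then reveal the symbols of its first $N$ slots in uniformly random order. Let $M_t$ be the conditional expectation of $F$ after $t$ symbols have been revealed. We show that $M_t$ is unlikely to come close to $c$ while many symbols remain hidden.

*Step 1: $M_0$ is rarely small.* Write $G(\mathbf v,\mathbf a)$ for the expectation of $F$ given the vertices $\mathbf v$ and the symbols $\mathbf a$ of $Y$. For fixed $\mathbf a$, let $G=\sum_{J\subseteq[R]}G_J$ be its orthogonal (Hoeffding) decomposition in the independent vertices.

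The function $G$ does not depend on vertices in blank slots. Thus $G_J(\cdot,\mathbf a)=0$ unless all positions of $J$ are non-blank. For $J\ne\emptyset$ this event has probability at most $2\theta$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}(M_0)=\sum_{J\ne\emptyset}\|\mathbb E_{\mathbf a}G_J\|_2^2\le2\theta\,\mathbb E_{\mathbf a}\sum_{J\neq\emptyset}\|G_J\|_2^2\le2\theta.$$
Since $\mathbb EM_0\ge\varepsilon$, the event $\mathcal E=\{M_0\ge\varepsilon/2\}$ fails with probability at most $8\theta/\varepsilon^2=\varepsilon/6$.

*Step 2: jumps are rare.* Call a step a *jump* if $|M_{t+1}-M_t|>c/2$. Fix a step, and let $(v_j,a_j)$ be the slot whose symbol it reveals. Condition on the order, on all the other vertices, and on the symbols revealed earlier.

Let $\bar F+h(y)$ be the conditional expectation of $F$ when position $j$ of $Y'$ is set to $y$. The constant $\bar F$ is chosen so that $h$ has mean zero on slots of level $i$. We have $|h|\le1$.

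Average $F$ over the other $N-1$ moved slots. The result is a symmetric function of position $j$ and the $r$ fresh positions. These give $r+1$ orthogonal first-order components, each a copy of $h$. Hence $\mathbb Eh^2\le1/r$. For each symbol $a$ of positive probability, it follows that
$$\mathbb E_v\,h(v,a)^2\le\frac1{p_0r}\le\frac{\delta}{p_0\xi}.\tag{3}$$

Let $\hat h(v,a)$ be the mean of $h$ after moving $(v,a)$. By Jensen's inequality, (3) also holds for $\hat h$. The sets
$$U_a=\{v:|\hat h(v,a)|>c/4\},\qquad W_a=\{v:|h(v,a)|>c/8\}$$
therefore have volume at most $\kappa\delta$. Since $|h|\le1$, a move from any vertex of $U_a$ reaches $W_a$ with probability at least $c/8$. Lemma 2 now gives $\mathrm{vol}(U_a)\le64\kappa^2\eta\delta/c$.

The increment at this step is
$$M_{t+1}-M_t=\hat h(v_j,a_j)-\mathbb E_a\hat h(v_j,a).$$
A jump thus requires $v_j\in U_a$ for some $a$. The vertex $v_j$ is uniform under our conditioning. Summing over the symbols and the steps, the expected number of jumps is at most
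$$R(m+2)\frac{64\kappa^2\eta\delta}{c}\le\frac c2.\tag{4}$$

*Step 3: $L_t=\ln(1/M_t)$ grows slowly.* Now condition on everything revealed by time $t$, and write $M=M_t$. For each of the $N-t$ hidden symbols, put
$$Z_j=\mathbb E[F\mid a_j]-M,\qquad \tilde Z_j=Z_j\mathbf 1_{|Z_j|\le c/2}.$$
Let $Q=\sum_j\mathbb E\tilde Z_j^2$ and $Z=\sum_j(\tilde Z_j-\mathbb E\tilde Z_j)$. Since $\mathbb EZ_j=0$, we have $\mathbb E[FZ]=Q$.

The terms of $Z$ are independent, centred, and bounded in absolute value by $c\le M$. Set $\lambda=1/(2M)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2Q}$. Jensen's inequality for the probability density $F/M$ gives
$$\frac{\lambda Q}{M}\le\ln\mathbb E\Big[\frac FMe^{\lambda Z}\Big]\le L_t+\lambda^2Q.$$
Hence $Q\le4M^2L_t$.

The next increment is $Z_j$ for a uniformly random hidden position $j$. We claim that
$$L_{t+1}-L_t\le-\frac{Z_j}M+\frac{\tilde Z_j^2}{M^2}+\frac2c\,\mathbf 1_{\text{jump}}.$$
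Without a jump, this is the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. With a jump, it holds because both $L_{t+1}-L_t$ and $Z_j/M$ are at most $1/c$. The conditional expectation of $L_{t+1}-L_t$ is therefore at most
$$\frac{4L_t}{N-t}+\frac2c\Pr[\text{jump}].$$

Multiply by the indicator of $\mathcal E$, which is known at time 0, and iterate using (4). For every $t\le(1-\beta/2)N$ we obtain
$$\mathbb E[L_t\mathbf 1_{\mathcal E}]\le e^{8/\beta}\Big(\ln\frac2\varepsilon+1\Big).$$
Markov's inequality, the choice of $c$ and Step 1 give $\Pr[M_t\le3c]\le\varepsilon/3$ for these $t$.

*Step 4: conditioning on $X$.* Let $M^*$ be the expectation of $F$ given $O$, all the vertices of $Y$, and its symbols outside $O$. Given $|O\cap[N]|=N-t$, the variable $M^*$ is distributed as $M_t$. By Chebyshev's inequality,
$$\Pr\big[|O\cap[N]|<\beta N/2\big]\le\frac4{\beta N}\le\frac\varepsilon6.$$
Thus $\Pr[M^*\le3c]\le\varepsilon/2$. By Markov's inequality, with probability at least $1-\varepsilon$ over $X$ we have $\Pr[M^*>3c\mid X]\ge1/2$.

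The information defining $M^*$ determines $X$. When $M^*>3c$, the expectation of $f(Y')$ given that information exceeds $2c$. Hence $\mathbb E[f(Y')\mid X]\ge c$ for all these $X$. □

### 5.4 Proof of Theorem 3

The *level* of $\tau\in\mathcal U$ is the number of elements of a longest chain ending at $\tau$. A random element of $\Omega_\tau$ consists of:

- a word $X$ of the level of $\tau$;
- for each $\tau'\prec\tau$, a list of $d$ elements of $\Omega_{\tau'}$.

Given $X$, the listed elements are independent. To draw one of them, draw its word from the conditional law of $Y'$ given $X$ in the experiment for the two levels, and continue recursively. Each listed element has the marginal law of $\Omega_{\tau'}$. We put an arc from every listed element to the element that lists it.

An element is thus a tree of words with at most $D$ edges. Since $R$ and $D$ are constants, all elements and their probabilities can be enumerated in polynomial time.

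In the Yes case, give class $j$ to an element if every word in its tree has tag $j$. Its listed elements then have class $j$ too. By Lemma 1, the root has tag $j$ with probability at least $(1-2\varepsilon)/m$. The same lemma bounds by $D\cdot\varepsilon/D$ the probability that some tagged word in the tree has a child without that tag. This proves property 1.

In the No case, let $f(Y')$ be the probability that an element of $\Omega_{\tau'}$ with word $Y'$ belongs to $A$. Then $\mathbb Ef=\Pr[A]\ge\varepsilon$. By Lemma 3, a random element of $\Omega_\tau$ lists no element of $A$ with probability at most $\varepsilon+(1-c)^d\le2\varepsilon$. This is less than $\Pr[B]$, which proves property 2. □

## 6 Limits on the narrowing of σ

We apply Theorem 3 to a template. In the Yes case, each class follows one coordinate of the types, which realizes the fractional load. In the No case, only interval loads can be approached.

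**Theorem 4 (Hardness).** *Fix $T$, a measure $\Phi$, a value $b\ge\min\Phi$ and $\varepsilon_0>0$ with $b+\varepsilon_0<g_\Phi(b)-\varepsilon_0$. For curricula with $T$ periods and unit credits, it is SSE-hard to distinguish*
$$opt_\Phi\le b+\varepsilon_0\qquad\text{from}\qquad opt_\Phi\ge g_\Phi(b)-\varepsilon_0.$$

*Proof.* Both $\Phi(\bar\ell(\omega))$ and $int_\Phi(\omega)$ are continuous in $\omega$. We can therefore fix a rational template on some $U_m$ with
$$\Phi(\bar\ell(\omega))\le b+\varepsilon_0/2,\qquad int_\Phi(\omega)\ge g_\Phi(b)-\varepsilon_0/2.$$
Apply Theorem 3 to $U_m$, with $\varepsilon<1/(2T)$ to be chosen below. Give each $z\in\Omega_\tau$ the weight $w_z=\omega_\tau\Pr[z]$.

Let $n$ be the number of elements divided by $\varepsilon$, rounded up. Replace $z$ by $1+\lfloor nw_z\rfloor$ courses. Replace each arc by all the arcs between the corresponding copies. The resulting curriculum has a schedule, namely the one that puts type $\tau$ in period $\max\tau$.

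There are between $n$ and $(1+\varepsilon)n$ courses. Giving them equal credits, instead of sharing each $w_z$ equally among its copies, changes the load of any schedule by at most $2\varepsilon$ in each period. We compute with the shared weights and account for this error at the end.

*Yes case.* Put the copies of an element of type $\tau$ and class $j$ in period $\tau_j$. Put the copies of an unclassified element in period $\max\tau$. An arc entering a classified element is respected, by property 1. An arc entering an unclassified element is respected, because $\tau'\prec\tau$ implies $\max\tau'<\max\tau$. The load is within $3m\varepsilon$ of $\bar\ell(\omega)$.

*No case.* Consider any schedule. Call a period *heavy* for $\tau$ if the elements of $\Omega_\tau$ with a copy in that period have probability greater than $2\varepsilon$. Every type has a heavy period. Let $I_\tau$ be the smallest interval containing its heavy periods.

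If $\tau'\prec\tau$, property 2 shows that each heavy period of $\tau'$ is earlier than each heavy period of $\tau$. The $I_\tau$ therefore form an interval system. At most a fraction $2T\varepsilon$ of the weight of type $\tau$ lies outside $I_\tau$. The load is thus within $2T\varepsilon$ of an interval load of $\omega$.

It remains to choose $\varepsilon$ with $\Lambda(3m+2T+2)\varepsilon\le\varepsilon_0/2$. □

Theorems 1 and 4 involve the same function $g_\Phi$. We spell out their consequences.

**Corollary 1 (Optimal ratios).** *Fix $T$, a positive measure $\Phi$ and $\varepsilon>0$. The ratio $\alpha_\Phi+\varepsilon$ is achievable in polynomial time. Every ratio in $[1,\alpha_\Phi)$ is SSE-hard, even with unit credits. The threshold is exactly $\sqrt T$ for the maximum load when $T$ is a square. It is $\Theta(\sqrt T)$ for the sum of the squared loads.*

*Proof.* The algorithm follows from Theorem 1, since $g_\Phi(b)\le\alpha_\Phi b$ and $opt_\Phi\ge\min\Phi>0$. For hardness, apply Theorem 4 with $b=\Phi(\bar\ell(\omega))$, where $\omega$ nearly attains $\alpha_\Phi$. Theorem 2 gives the values. □

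**Corollary 2 (Perfect balance).** *Fix $T\ge4$ and $0<\varepsilon<\nu_T$. If a schedule with $\sigma=0$ exists, one with $\sigma^2\le(\sqrt T-1+\varepsilon)\mu^2$ can be found in polynomial time. For unit credits, it is SSE-hard to distinguish curricula that have a schedule with $\sigma=0$ from curricula in which every schedule has $\sigma^2\ge(\nu_T-\varepsilon)\mu^2$.*

*Proof.* The algorithm is that of Corollary 1 for $peak$, since $var\le peak-1$.

For hardness, apply Theorem 4 to $var$ with $b=0$. For any fixed $\zeta>0$, a small enough $\varepsilon_0$ ensures that Yes instances have a schedule with at most $(1/T+\zeta)n'$ courses in each period, where $n'\ge1/\zeta$ is the number of courses. Add isolated courses until their total number is $T\lceil(1/T+\zeta)n'\rceil$.

In the Yes case, the new courses make all the loads equal. In the No case, they change the normalized load of any schedule by $O(T\zeta)$. Take $\zeta$ and $\varepsilon_0$ small, and use $g_{var}(0)\ge\nu_T$. □

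This has a direct meaning for propagation. Consider any sound polynomial-time filtering algorithm for the conjunction of the prerequisites, the load equations and SPREAD. Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Then on some curricula the algorithm leaves the value 0 in the domain of $\sigma$, although every solution has $\sigma\ge\mu\sqrt{\nu_T-\varepsilon}$. Otherwise it would distinguish the two cases of Corollary 2.

*Example 2 (Nine periods).* For $T=9$ we have $q=3$ and $\nu_T=1$. The maximum load can be approximated within $3+\varepsilon$, and every ratio below 3 is SSE-hard. It is also SSE-hard to distinguish $\sigma=0$ from $\sigma\ge0.99\mu$.

## 7 Conclusion

We have considered the balancing of a curriculum over a fixed number of periods. First, we have shown that one rounding algorithm attains the gap between fractional loads and interval loads, for every efficiently computable Lipschitz measure. Then we have proved that, under SSEH, it is NP-hard to improve on this gap. For curricula that admit perfect balance, the resulting threshold on $\sigma/\mu$ is $\Theta(T^{1/4})$.

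The running time is polynomial only for fixed $T$ and fixed accuracy, and its exponent is very large. Two questions remain open. One is the leading constant of $g_{var}(0)/\sqrt T$, which Theorem 2 places asymptotically between $1/2$ and $1$. The other is whether the hardness results hold without SSEH.
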